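# Diagnostic Consistency and Sharp Gaussian Thresholds for Monotone Faults with Unknown Onset in Multivariate Statistical Process Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The LASSO-based diagnosis method of Zou, Jiang and Tsung (2011) is known to be consistent when the dimension is fixed, the change point is given and the fault is a step. We remove all three restrictions for parameters that are estimated by averages of independent observations. Each of $d$ parameters may follow its own unknown monotone path over $N$ time points. For fixed $d$ and bounded variances, a modified LASSO–EBIC rule with a suitable penalty is consistent once the fault energy is of larger order than $\sqrt{\log N}$. For independent Gaussian errors and $d\to\infty$, we determine the smallest energy that permits exact diagnosis, up to a factor $1+o(1)$. This threshold is explicit when $\log d$ is of smaller or of larger order than $\log N$. When $d$ and the number of faults grow as powers of $N$, its constant is given by a limit and strictly exceeds the constant for a known change point. If all faults share one path, the threshold is the larger of the single-fault threshold and the known-change-point threshold.

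**Keywords:** Consistency; Drift; Fault Isolation; High-Dimensional; Minimax Threshold; Unknown Change Point

## 1 Introduction

A signal from a multivariate control chart tells an engineer that something has changed, but not which parameters are responsible. Finding them is the diagnosis problem of *multivariate statistical process control* (MSPC). The engineer seldom knows when the fault began. Wear and contamination produce gradual drifts, and different parameters may begin to move at different times.

Zou, Jiang and Tsung (2011), hereafter ZJT, treat diagnosis as two-sample variable selection. They combine the adaptive LASSO (Zou 2006) with the extended BIC, or EBIC (Chen and Chen 2008). Let a known change point divide $N$ observations into homogeneous samples of sizes $n_1$ and $n_2$, and put $n=n_1n_2/N$. Their Theorem 1 gives diagnostic consistency in fixed dimension $d$ if every non-zero shift satisfies $n\delta_j^2/\log n\to\infty$. They leave open the cases of an unknown change point, of drifts and ramps, and of $d$ larger than the sample size.

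Later work covers parts of these problems. With a known change point and standard normal errors, exact recovery of $q$ shifts has the sharp boundary $\sqrt n|\delta_j|\approx\sqrt{2\log d}+\sqrt{2\log q}$; see Butucea et al. (2018), and Gao and Stoev (2020) for dependent errors. For unknown change points, Jirak (2015), Gösmann et al. (2022), Chen, Wang and Samworth (2024) and Bastian et al. (2026) identify the components that undergo step changes, under conditions on the order of the signal. The closest result on drifts is that of Wei, Wainwright and Guntuboyina (2019). For one Gaussian series and a fixed error level, they show that the squared separation needed to test a constant mean against a monotone mean is of order $\sqrt{\log N}$. These results do not give the threshold for isolating drifts of unknown shape among many parameters.

We treat the three open cases together, for monotone faults and parameters estimated by averages of independent observations. Theorem 1 is a finite-sample counterpart of the ZJT theorem that uses neither a change point nor a covariance matrix estimate. Theorems 2 and 3 give the sharp threshold for independent Gaussian errors in low, polynomial and ultra-high dimension. At a fixed error level with $d\to\infty$, they show that ignorance of the onsets and shapes is asymptotically free *if and only if* $\log d/\log N\to\infty$. Theorem 4 determines, in the same Gaussian setting, how much is gained when all faults follow one path.

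Section 2 introduces the model and the diagnostic scores. Section 3 gives the procedure and its consistency, and Section 4 gives the thresholds. Section 5 returns to the examples of ZJT, and Section 6 states the limits of the results. Assumptions and proofs are in the Appendices.

## 2 Fault Diagnosis Without a Change Point

### 2.1 Monotone faults and their energy

Suppose that

$$y_{tj}=\beta_{tj}+\epsilon_{tj},\qquad t=1,\ldots,N,\quad j=1,\ldots,d, \tag{1}$$

where $N\ge3$ and each path $t\mapsto\beta_{tj}$ is monotone, in an unknown direction. Write $\mathbf y_j=(y_{1j},\ldots,y_{Nj})^T$, and let $\bar\beta_j$ be the time average of the $j$th path. Define the *energy* of each component and the true fault set by

$$\mathcal E_j=\sum_{t=1}^N(\beta_{tj}-\bar\beta_j)^2,\qquad s_T=\{j:\mathcal E_j>0\},\qquad \mathcal E_{\min}=\min_{j\in s_T}\mathcal E_j,$$

with $\min\emptyset=\infty$. A step of size $\delta_j$ after time $n_1$ has $\mathcal E_j=n\delta_j^2$. The signal condition of ZJT is therefore $\mathcal E_{\min}/\log n\to\infty$.

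### 2.2 Three diagnostic scores

For $1\le k<N$, let $\mathbf a_k$ be the unit vector that gives the two-sample contrast at split $k$:

$$\mathbf a_k^T\mathbf y=\sqrt{\frac{k(N-k)}N}\Big(\frac1{N-k}\sum_{t>k}y_t-\frac1k\sum_{t\le k}y_t\Big).$$

We average over all splits, uniformly on the logit scale. Put $x_k=\log\{k/(N-k)\}$, $x_0=x_1-4$, $x_N=x_{N-1}+4$, and

$$w_k=\frac{x_{k+1}-x_{k-1}}2,\qquad L=\sum_kw_k=2\log(N-1)+4,\qquad \mathbf M=\sum_kw_k\mathbf a_k\mathbf a_k^T.$$

The first score is

$$S^{(1)}(\mathbf y)=\mathbf y^T\mathbf M\mathbf y-\sum_{t=2}^{N-1}M_{tt}(y_t-y_{t-1})(y_t-y_{t+1}). \tag{2}$$

Its first term uses the weighting of Anderson and Darling (1952). Its second term cancels the error variances at all interior times, even if these variances change.

Sharp constants require other scores. Let

$$\Psi(z)=\int_0^z\frac{e^x-1}{x}\,dx,\qquad \kappa=\min_{z>0}\frac{4\Psi(z)}{z^2}\approx3.571,$$

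and let $v\approx2.49$ be the minimizer. Put $\psi(z)=\exp(\sqrt v\,z-v/2)$. Let $\psi_K$ equal $\psi$ on $(-\infty,K]$, and equal the second-order Taylor polynomial of $\psi$ at $K$ on $(K,\infty)$. With $Z\sim N(0,1)$ and $\hat\sigma^2=N^{-1}\sum_t(y_t-\bar y)^2$, define

$$F(\mathbf y)=\frac1{\kappa v}\sum_kw_k\{\psi_K(\mathbf a_k^T\mathbf y)-E\psi_K(Z)\},\qquad S^{(2)}(\mathbf y)=\max_\pm F(\pm\mathbf y/\hat\sigma). \tag{3}$$

Thus $F$ is a truncated likelihood ratio for a step of energy $v$, averaged over the onset. Statistics of this kind, and the sparse priors used in our lower bound, follow the approach of Ingster and Suslina (2003).

Finally, let $\mathcal C$ be the cone of non-decreasing vectors with zero sum, and let $\Pi$ be the projection onto $\mathcal C$. The third score is the isotonic statistic of Bartholomew (1959), studentized:

$$S^{(3)}(\mathbf y)=\max_\pm\|\Pi(\pm\mathbf y)\|^2/\hat\sigma^2. \tag{4}$$

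The last two scores are set to zero if $\hat\sigma=0$.

## 3 The Diagnosis Procedure and Its Consistency

Given a score $S$, put $\tilde\delta_j=\max\{S(\mathbf y_j),0\}^{1/2}$. The adaptive LASSO minimizes

$$\sum_j(\tilde\delta_j-\delta_j)^2+\theta\sum_j|\delta_j|/\tilde\delta_j,$$

with $\delta_j=0$ when $\tilde\delta_j=0$. Its active set is $s_\theta=\{j:\tilde\delta_j^2>\theta/2\}$. Along this path we minimize the refitted criterion

$$\mathrm{EBIC}_\theta=\sum_{j\notin s_\theta}\tilde\delta_j^2+\lambda|s_\theta|,$$

preferring the smaller set in a tie. Because the loss is separable, the selected set is simply

$$\hat s=\{j:S(\mathbf y_j)>\lambda\}. \tag{5}$$

The first result allows arbitrary dependence between components and any value of $d$.

**Theorem 1** *Suppose Assumptions 1–2 in Appendix A hold (monotone paths, independence over time, and variances and total squared bias at most $\sigma^2$). Use $S^{(1)}$ with $0<\lambda\le\mathcal E_{\min}$. There are absolute constants $C,c>0$ such that*

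$$\Pr(\hat s\ne s_T)\le Cd\Big(\frac{\sigma^2}\lambda+\frac{\sigma^4\log N}{\lambda^2}\Big). \tag{6}$$

*If the errors are also sub-Gaussian (Assumption 3), then*

$$\Pr(\hat s\ne s_T)\le Cd\exp\Big[-c\min\Big\{\frac\lambda{\sigma^2},\frac{\lambda^2}{\sigma^4\log N}\Big\}\Big]. \tag{7}$$

The proof is in Appendix C. For fixed $d$ and $\sigma$, diagnosis is consistent whenever $\sqrt{\log N}\ll\lambda\le\mathcal E_{\min}$. The resulting signal condition is weaker than that of ZJT whenever $\log N=O(\log^2n)$, although neither the onsets nor the shapes are supplied. Under Assumption 3, an energy of order $\sigma^2\{\log d+(\log d\log N)^{1/2}\}$ suffices as $d\to\infty$.

The bound also applies after a signal. Take $\lambda_N=C'\sigma^2\log(dN/\alpha)$ with $0<\alpha<1$ and $C'$ a large absolute constant. The bounds (7) then sum over $N$ to at most $\alpha$. With probability at least $1-\alpha$, diagnosis is correct simultaneously at all times $N$ at which $\mathcal E_{\min}\ge\lambda_N$, whatever chart stops the process.

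We next sharpen the constants. Let $1\le q\le d$ bound the number of faults, and let $0<\alpha\le\alpha_0$ be the tolerated error probability, where $\alpha_0<1$ is fixed. The quantities $d,q,\alpha$ may depend on $N$. Put

$$\ell_0=\log\frac d\alpha,\qquad \ell_1=\log\frac q\alpha,\qquad \Delta=\sqrt{2\ell_0}+\sqrt{2\ell_1},\qquad D=\sqrt{\frac{2\log N}\kappa}.$$

**Theorem 2** *Suppose Assumptions 1 and 4 hold (sub-Gaussian errors with unknown, time-constant variances $\sigma_j^2$). Let $|s_T|\le q$, let $N\to\infty$ and $\ell_0\to\infty$, and fix $\varepsilon>0$. Then $\Pr(\hat s\ne s_T)=o(\alpha)$, uniformly over the faults, in each of the following cases.*

*(i) $\ell_0=o(\log N)$, the score is $S^{(2)}$ with a fixed $K\ge K_0(\varepsilon)$, $\lambda=(1+\varepsilon)D\sqrt{2\ell_0}$, and $\min_{j\in s_T}\mathcal E_j/\sigma_j^2\ge(1+2\varepsilon)D\Delta$.*

*(ii) The errors are normal, $\log N=o(\ell_0)$, $\ell_0=o(N)$, the score is $S^{(3)}$, $\lambda=2(1+\varepsilon)^2\ell_0$, and $\min_{j\in s_T}\mathcal E_j/\sigma_j^2\ge(1+2\varepsilon)^2\Delta^2$. If the $\sigma_j$ are known and replace $\hat\sigma$, the condition $\ell_0=o(N)$ can be dropped.*

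The proof is in Appendix D. Neither rule uses $q$. The steps below require $O(Nd)$ operations.

**Diagnosis procedure:**

1. Form the series $\mathbf y_j$ for each parameter.
2. Choose a score and a penalty $\lambda$ according to Theorem 1 or Theorem 2.
3. Compute the scores, by cumulative sums for (2) and (3), or by pooling adjacent violators for (4).
4. Report the set (5).

## 4 Sharp Diagnostic Thresholds

Now let all errors be independent $N(0,1)$ (Assumption 5). Define $\mathcal E^*(q)$ as the infimum of those $\rho$ for which some possibly randomized rule has $\Pr(\hat s\ne s_T)\le\alpha$ for all monotone faults with $|s_T|\le q$ and $\mathcal E_{\min}\ge\rho$. The benchmark is $\Delta^2$, the first-order threshold for steps at a known change point.

**Theorem 3** *Suppose Assumptions 1 and 5 hold, $N\to\infty$ and $\ell_0\to\infty$.*

*(i) If $\ell_0=o(\log N)$, then $\mathcal E^*(q)\sim D\Delta$.*

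*(ii) If $\ell_0/\log N\to a\in(0,\infty)$ and $\ell_1/\log N\to b\in[0,a]$, then $\mathcal E^*(q)/\log N$ converges to a limit $r(a,b)$ that depends only on $(a,b)$. Moreover,*

$$2(\sqrt a+\sqrt b)^2<r(a,b)<\infty.$$

*(iii) If $\log N=o(\ell_0)$, then $\mathcal E^*(q)\sim\Delta^2$.*

*Consequently, $\mathcal E^*(q)/\Delta^2\to1$ if and only if $\ell_0/\log N\to\infty$.*

The proof is in Appendix E. The constants in Theorem 2 therefore cannot be improved, and (7) attains the optimal order $\ell_0+\sqrt{\ell_0\log N}$ in every regime. For fixed $\alpha$ and $d\to\infty$, part (i) reads

$$\mathcal E^*(q)\sim\frac{2}{\sqrt\kappa}\sqrt{\log N}\,\big(\sqrt{\log d}+\sqrt{\log q}\big).$$

For fixed $d$, letting $\alpha\to0$ slowly shows that $\mathcal E_{\min}/\sqrt{\log N}\to\infty$ is necessary for uniform consistency. This agrees with the rate of Wei et al. (2019).

In the model of ZJT all faults occur together, as they would if they had one hidden source. To retain this feature, restrict the centered paths to the form $\mu_j\mathbf h$, where $\mu_j\in\mathbb R$ and $\mathbf h\in\mathcal C$ is a common unknown unit vector. Let $\mathcal E^\circ(q)$ be the threshold for this smaller class.

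**Theorem 4** *Suppose Assumptions 1 and 5 hold, $\alpha\in(0,1)$ is fixed, and $N,d\to\infty$. Then*

$$\mathcal E^\circ(q)\sim\max\{\mathcal E^*(1),\,\Delta^2\}.$$

The proof, in Appendix F, finds a few faults separately and pools them to learn about $\mathbf h$. For $d=N^{a+o(1)}$ with $a>0$ and $q=N^{b+o(1)}$, the constant is $\max\{r(a,0),2(\sqrt a+\sqrt b)^2\}$. An unknown common path thus costs nothing to first order exactly when $\sqrt b\ge\sqrt{r(a,0)/2}-\sqrt a$. The right-hand side is strictly positive by Theorem 3.

## 5 Industrial Examples

The three applications considered by ZJT can be put in the form (1). In each, observations are independent over time and the parameters move monotonically.

### 5.1 Mean vector and covariance matrix

Group observations $\mathbf X_1,\ldots,\mathbf X_{2N}$ with uniformly bounded fourth moments into pairs. Use the pair averages for the means. For covariance $(i,j)$, use

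$$\tfrac12(X_{2t,i}-X_{2t-1,i})(X_{2t,j}-X_{2t-1,j}).$$

Its expectation is the average of two successive covariances plus half the product of two mean increments. The means are bounded and monotone, so these products have a bounded sum of squares. Hence (6) applies.

### 5.2 Multistage processes and profiles

In the multistage model, a known invertible matrix $\boldsymbol\Gamma$ maps the stage faults to the mean of the measurement vector $\mathbf z_t$. Take the observation at time $t$ to be $\boldsymbol\Gamma^{-1}\mathbf z_t$. For normal errors with constant covariance, Theorems 1 and 2 apply, since they permit correlation between stages.

For linear profiles, use the least-squares coefficients and the unbiased residual variances of the $t$th profile. If these estimates have bounded variances, (6) applies. A change in the error variance therefore does not invalidate the diagnosis of the coefficients.

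## 6 Concluding Remarks

Consistent diagnosis of monotone faults requires neither a known change point nor a fixed dimension, and for independent Gaussian errors its cost is determined to first order.

Three limits should be noted. First, ZJT allow arbitrary root-$n$ consistent estimators at the known split, whereas we require the form (1). Second, the lower bounds concern independent components, so a rule that exploits a particular correlation structure may do better for that structure. Third, we have no closed form for $r(a,b)$. The rule that attains it comes from the minimax theorem, and in that regime our explicit rule is proved optimal only in order.

## Appendices

Throughout, $\mathbf G$ is a standard normal vector and $\Phi$ is the standard normal distribution function. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Constants $C,c$ may change from line to line. In Appendices D–F they may depend on quantities that are held fixed.

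We use the Gaussian concentration, Poincaré, logarithmic Sobolev and transportation inequalities (Boucheron, Lugosi and Massart 2013). We also use the Hanson–Wright inequality (Rudelson and Vershynin 2013): for independent centered $\zeta_t$ with $E\exp(\zeta_t^2/\sigma^2)\le2$,

$$\Pr(|\boldsymbol\zeta^T\mathbf A\boldsymbol\zeta-E\boldsymbol\zeta^T\mathbf A\boldsymbol\zeta|>x)\le2\exp\Big[-c\min\Big\{\frac{x^2}{\sigma^4\|\mathbf A\|_F^2},\frac x{\sigma^2\|\mathbf A\|}\Big\}\Big].$$

### Appendix A: Assumptions

**Assumption 1:** For each $j$, the path $t\mapsto\beta_{tj}$ is deterministic and monotone, and $\epsilon_{1j},\ldots,\epsilon_{Nj}$ are independent.

**Assumption 2:** $\mathrm{Var}(\epsilon_{tj})\le\sigma^2$ for all $t,j$, and $\sum_t(E\epsilon_{tj})^2\le\sigma^2$ for all $j$.

**Assumption 3:** $E\exp\{(\epsilon_{tj}-E\epsilon_{tj})^2/\sigma^2\}\le2$ for all $t,j$.

**Assumption 4:** $\epsilon_{tj}=\sigma_j\xi_{tj}$, where $\sigma_j>0$, $E\xi_{tj}=0$, $E\xi_{tj}^2=1$ and $E\exp(\xi_{tj}^2/\tau^2)\le2$ for a fixed $\tau$.

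**Assumption 5:** All the $\epsilon_{tj}$ are independent $N(0,1)$.

Only Assumption 5 restricts the dependence between components.

### Appendix B: An inequality for monotone paths

The cone $\mathcal C$ consists of the non-negative combinations of the $\mathbf a_k$. Direct calculation gives

$$\mathbf a_k^T\mathbf a_l=e^{-|x_k-x_l|/2},\qquad x_{k+1}-x_k\le\frac3{\min(k,N-k)}\quad(1\le k\le N-2). \tag{A.1}$$

The points $x_k$ in any unit interval thus have bounded total weight, so $\sum_lw_le^{-|x_k-x_l|/2}\le C$. The non-zero eigenvalues of $\mathbf M$ are those of the matrix $(w_l\mathbf a_k^T\mathbf a_l)$, and $\mathrm{tr}\,\mathbf M=L$. Hence, for all real $c_k$,

$$\|\mathbf M\|\le C,\qquad\|\mathbf M\|_F^2\le CL,\qquad\Big\|\sum_kw_kc_k\mathbf a_k\Big\|^2\le C\sum_kw_kc_k^2. \tag{A.2}$$

For $h(z)=z^2$, the next lemma is a version of the reversed Hardy inequality of Renaud (1986).

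**Lemma 1** *Let $h$ be convex and non-decreasing on $[0,\infty)$, with $h(0)=0$. Put $H(z)=4\int_0^zh(x)x^{-1}dx$ and $c(h)=\inf_{z>0}H(z)/z^2$. For every $\mathbf f\in\mathcal C$,*

$$\sum_kw_kh(\mathbf a_k^T\mathbf f)\ge c(h)\|\mathbf f\|^2.$$

*Also, $\mathbf f^T\mathbf M\mathbf f\ge2\|\mathbf f\|^2$ and $\sum_kw_k\mathbf a_k^T\mathbf f\ge4\|\mathbf f\|$.*

*Proof.* Write $\mathbf f=\sum\gamma_k\mathbf a_k\ne\mathbf 0$ with $\gamma_k\ge0$, and set $m(x)=\sum\gamma_ke^{-|x-x_k|/2}$. Then $m(x_k)=\mathbf a_k^T\mathbf f$ and $\|\mathbf f\|^2=\sum\gamma_km(x_k)$. Away from the knots, $m''=m/4$ and $|m'|\le m/2$. At $x_k$, the derivative $m'$ jumps by $-\gamma_k$.

The function $h(m)$ is convex between knots, so the trapezoidal rule overestimates its integral there. For $x<x_1$, convexity gives $h(m(x))\le h(m(x_1))e^{-(x_1-x)/2}$, whose integral is $2h(m(x_1))$. The right tail is treated in the same way. By the definition of the weights,

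$$\sum_kw_kh(m(x_k))\ge\int_{\mathbb R}h(m)\,dx. \tag{A.3}$$

Put $\omega(z)=H(z)/z$. This function is non-decreasing, because $h(z)/z$ is. The product $\omega(m)m'$ vanishes at $\pm\infty$. Integrating its derivative and accounting for its jumps gives

$$\sum_k\gamma_k\omega(m(x_k))=\int\Big\{\omega'(m)m'^2+\frac{\omega(m)m}4\Big\}dx\le\frac14\int mH'(m)\,dx=\int h(m)\,dx.$$

The left side is at least $c(h)\sum\gamma_km(x_k)$, which proves the first claim. The second follows because $c(h)=2$ for $h(z)=z^2$. For the third, use (A.3) with $h(z)=z$, and note that $\int m\,dx=4\sum\gamma_k\ge4\|\mathbf f\|$. □

### Appendix C: Proof of Theorem 1

Write $S^{(1)}(\mathbf y)=\mathbf y^T\mathbf B\mathbf y$ with $\mathbf B$ symmetric. Then $\mathbf B\mathbf 1=\mathbf 0$, and $B_{tt}=0$ for $1<t<N$. The matrix $\mathbf M-\mathbf B$ is banded, with entries bounded by sums of neighboring $M_{tt}$. Thus (A.2) gives $\|\mathbf B\|\le C$ and $\|\mathbf B\|_F^2\le C\log N$.

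Fix a component with centered path $\mathbf f$. Monotonicity gives $(f_t-f_{t-1})(f_t-f_{t+1})\le0$, so $\mathbf f^T\mathbf B\mathbf f\ge2\|\mathbf f\|^2$ by Lemma 1. Split the error vector into its mean $\mathbf e$ and its centered part $\boldsymbol\zeta$. Then

$$S^{(1)}-\mathbf f^T\mathbf B\mathbf f=(2\mathbf f+\mathbf e)^T\mathbf B\mathbf e+2(\mathbf f+\mathbf e)^T\mathbf B\boldsymbol\zeta+\boldsymbol\zeta^T\mathbf B\boldsymbol\zeta.$$

Put $\Lambda=\max(\lambda,\|\mathbf f\|^2)$. If all three terms are at most $\Lambda/4$ in absolute value, the component is classified correctly. Indeed, the score is then at most $3\lambda/4$ if $\mathbf f=\mathbf 0$, and at least $5\lambda/4$ if $\|\mathbf f\|^2\ge\lambda$.

We may assume that $\lambda/\sigma^2$ exceeds a large absolute constant, since otherwise (6) and (7) are trivial. The first term is then at most $\Lambda/4$ in absolute value. The second has mean zero and variance at most $C\sigma^2\Lambda$. In the third, the diagonal part has absolute first moment at most $C\sigma^2$, and the off-diagonal part has mean zero and variance at most $2\sigma^4\|\mathbf B\|_F^2$. The inequalities of Markov and Chebyshev, with a union bound over components, give (6).

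Under Assumption 3, the second term exceeds $\Lambda/4$ in absolute value with probability at most $2e^{-c\Lambda/\sigma^2}$. The Hanson–Wright inequality for the third term then gives (7). □

### Appendix D: Proof of Theorem 2

We need a moment generating function bound with the exact variance as its leading coefficient. Its proof uses the covariance identity behind second-order Poincaré inequalities (Chatterjee 2009).

**Lemma 2** *Let $f$ be twice continuously differentiable, with $E\|\nabla f(\mathbf G)\|^2\le A_1^2$ and $\|\nabla^2f\|\le A_2$ everywhere. For $|t|\le1/(4A_2)$,*

$$\log Ee^{t\{f(\mathbf G)-Ef(\mathbf G)\}}\le\tfrac12t^2\,\mathrm{Var}f(\mathbf G)+2|t|^3A_1^2A_2.$$

*Proof.* Assume $t>0$ and $Ef(\mathbf G)=0$. The Hessian bound makes all the integrals below finite. Let $\mathbf G_t$ have density proportional to $e^{tf}$ relative to the law of $\mathbf G$. Couple it with $\mathbf G$ so as to minimize $W^2=E\|\mathbf G_t-\mathbf G\|^2$. The transportation and logarithmic Sobolev inequalities give

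$$W\le t\{E\|\nabla f(\mathbf G_t)\|^2\}^{1/2}\le t(A_1+A_2W).$$

Hence $W\le2tA_1$ and $A_2W\le A_1$.

Let $U(\mathbf z)=\int_0^1E\nabla f(x\mathbf z+\sqrt{1-x^2}\,\mathbf G)\,dx$ and $\Gamma=U^T\nabla f$. The map $U$ is $(A_2/2)$-Lipschitz, and $E\|U(\mathbf G)\|^2\le A_1^2$. Apply the Gaussian identity $\mathrm{Cov}(f,g)=E\,U^T\nabla g$ with $g=f$ and with $g=e^{tf}$. This gives

$$E\Gamma(\mathbf G)=\mathrm{Var}f(\mathbf G),\qquad\frac d{dt}\log Ee^{tf(\mathbf G)}=t\,E\Gamma(\mathbf G_t).$$

By the Cauchy–Schwarz inequality,

$$|E\Gamma(\mathbf G_t)-E\Gamma(\mathbf G)|\le\tfrac12A_2W(A_1+A_2W)+A_1A_2W\le4tA_1^2A_2.$$

Integration over $t$ proves the lemma. □

To prove the theorem, fix a component. By invariance we may take $\sigma_j=1$ and $\mathbf y=\mathbf f+\boldsymbol\xi$ with $\mathbf f\in\mathcal C$. By a union bound, it suffices to show that a false inclusion has probability $o(e^{-\ell_0})$ and that a miss has probability $o(e^{-\ell_1})$.

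Steps 1–3 treat part (i). Put $\rho=(1+2\varepsilon)D\Delta$. Then $\rho\asymp\sqrt{L\ell_0}$, so $\log L+\ell_0=o(\rho)$ and $\rho=o(L)$. Let $\eta>0$ be small in terms of $\varepsilon$.

*Step 1: Gaussian mean and variance.* The function $h_K(z)=E\psi_K(Z+z)-E\psi_K(Z)$ satisfies the conditions of Lemma 1. Since $\psi_K'\uparrow\psi'$ as $K\to\infty$, we have $h_K(z)\uparrow e^{\sqrt vz}-1$. The corresponding ratios $H_K(z)/z^2$ increase to $4\Psi(\sqrt vz)/z^2$, whose minimum is $\kappa v$.

For fixed $K$, the ratio tends to infinity as $z\to0$ and to $\psi''(K)$ as $z\to\infty$. For all large $K$ it therefore exceeds $\kappa v$ outside one fixed compact subinterval of $(0,\infty)$. Dini's theorem on that interval gives $c(h_K)\to\kappa v$. Thus, for large $K$,

$$EF(\mathbf f+\mathbf G)\ge(1-\eta)\|\mathbf f\|^2\qquad(\mathbf f\in\mathcal C). \tag{A.4}$$

Let $F_\infty$ be defined as $F$ with $\psi$ in place of $\psi_K$. Then

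$$\mathrm{Var}F_\infty(\mathbf G)=(\kappa v)^{-2}\sum_kw_k\sum_lw_l\{\exp(ve^{-|x_k-x_l|/2})-1\}.$$

Call $k$ an *edge* index if $\min(k,N-k)<L^4$, and an *interior* index otherwise. The edge indices have total weight $O(\log L)$. By (A.1), the inner sum is bounded, and it converges uniformly over interior $k$ to

$$\int_{\mathbb R}\{\exp(ve^{-|x|/2})-1\}dx=4\Psi(v)=\kappa v^2.$$

Hence $\mathrm{Var}F_\infty(\mathbf G)\sim D^2$. The Poincaré inequality and (A.2) give

$$\mathrm{Var}\{F(\mathbf G)-F_\infty(\mathbf G)\}\le CL\,E\{\psi'(Z)-\psi_K'(Z)\}^2,$$

with $C$ independent of $K$. We may therefore fix $K$ so large that (A.4) holds and $F(\mathbf G)$ has standard deviation at most $(1+\eta)D$ for large $N$.

*Step 2: Gaussian tails.* Let $\mathbf f'=\mathbf 0$ if $\mathbf f=\mathbf 0$. Otherwise let $\mathbf f'$ be the positive multiple of $\mathbf f$ with $\|\mathbf f'\|^2=(1-\eta)\rho$. Put $Y=F(\mathbf f'+\mathbf G)$.

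By (A.2), $\|\nabla^2F\|\le C$ and $E\|\nabla F(\mathbf f'+\mathbf G)\|^2\le CL$. By the Poincaré inequality, $Y-F(\mathbf G)$ has standard deviation $O(\sqrt\rho)=o(D)$. Lemma 2 with $t=\pm x/\{(1+2\eta)D\}$ now gives, for $0<x=O(\sqrt{\ell_0})$,

$$\Pr\{\pm(Y-EY)\ge(1+2\eta)Dx\}\le\exp\{-x^2/2+o(\ell_0)\}.$$

If $\mathbf f=\mathbf 0$, then $EY=0$, and we take $x=(1+\eta)\sqrt{2\ell_0}$. Otherwise $EY\ge(1-\eta)^2\rho$, and we take $x=\sqrt{2\ell_1}+\eta\sqrt{2\ell_0}$. For small $\eta$, these choices give, respectively,

$$\Pr(Y>\lambda-\eta\rho)=o(e^{-\ell_0}),\qquad\Pr(Y\le\lambda+\eta\rho)=o(e^{-\ell_1}). \tag{A.5}$$

*Step 3: General errors and estimated variance.* We use the following theorem of Sakhanenko (1984). Independent centered variables with unit variance and $\lambda_0E|\xi_t|^3e^{\lambda_0|\xi_t|}\le1$ can be coupled with $\mathbf G$ so that

$$E\exp\Big\{c\lambda_0\max_{k\le N}\Big|\sum_{t\le k}(\xi_t-G_t)\Big|\Big\}\le1+\lambda_0N.$$

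Assumption 4 provides such a $\lambda_0>0$, depending only on $\tau$.

For an index set $I$, put $w(I)=\sum_{k\in I}w_k$ and $\|\mathbf z\|_I^2=\sum_{k\in I}w_k(\mathbf a_k^T\mathbf z)^2$. By the coupling and the Hanson–Wright inequality, the following hold outside an event of probability $O(e^{-2\ell_0})$:

- all partial sums of $\boldsymbol\xi-\mathbf G$ are at most $CL$ in absolute value;
- $|\hat\sigma(\boldsymbol\xi)-1|\le N^{-1/4}$;
- $\|\boldsymbol\xi\|_I^2+\|\mathbf G\|_I^2\le C\{w(I)+\ell_0\}$ for both the edge set and the interior set.

We also have $|\hat\sigma-\hat\sigma(\boldsymbol\xi)|\le\|\mathbf f\|/\sqrt N$, where $\hat\sigma=\hat\sigma(\mathbf y)$.

Suppose first that $\|\mathbf f\|\le N^{1/4}$. Then $|\hat\sigma-1|\le2N^{-1/4}$, and $\mathbf f/\hat\sigma-\mathbf f'\in\mathcal C$ for large $N$. Every $\mathbf a_k$ has non-negative inner product with every element of $\mathcal C$, and $\psi_K$ is increasing. Hence

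$$F(\mathbf y/\hat\sigma)\ge F(\mathbf f'+\boldsymbol\xi/\hat\sigma),$$

with equality if $\mathbf f=\mathbf 0$. Since $|\psi_K'(z)|\le C(1+|z|)$, the indices in $I$ contribute to $|F(\mathbf f'+\boldsymbol\xi/\hat\sigma)-Y|$ at most

$$C\{w(I)+\ell_0+\rho\}^{1/2}\,\|\boldsymbol\xi/\hat\sigma-\mathbf G\|_I.$$

For the edge set this is $O\{\rho^{1/2}(\log L+\ell_0)^{1/2}\}=o(\rho)$. For interior $k$, the partial sum bound gives $|\mathbf a_k^T(\boldsymbol\xi-\mathbf G)|\le C/L$, so the interior contribution is $O(1)$. Now (A.5) gives the required error bounds. When $\mathbf f=\mathbf 0$, we apply the argument to $-\boldsymbol\xi$ as well.

Suppose next that $\|\mathbf f\|>N^{1/4}$. Use $\psi_K(z)\ge\psi_K(0)+\psi_K'(0)z$, the last claim of Lemma 1, and the Cauchy–Schwarz bound $\sum w_k|\mathbf a_k^T\boldsymbol\xi|\le CL$. For large $N$ these give

$$F(\mathbf y/\hat\sigma)\ge c\,\frac{4\|\mathbf f\|-CL}{2+\|\mathbf f\|/\sqrt N}-CL>\lambda.$$

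This proves part (i).

*Step 4: Part (ii).* We have $E\|\Pi\mathbf G\|^2=\sum_{i=2}^Ni^{-1}\le\log N$ (Amelunxen et al. 2014), and $\|\Pi(\cdot)\|$ is 1-Lipschitz. Thus

$$\Pr(\|\Pi\mathbf G\|>\sqrt{\log N}+x)\le e^{-x^2/2}. \tag{A.6}$$

Outside an event of probability $O(e^{-2\ell_0})$, we have $|\hat\sigma(\boldsymbol\xi)-1|\le C\sqrt{\ell_0/N}=o(1)$. With (A.6), this gives the false inclusion bound.

For a fault, put $x=\sqrt{2\ell_1}+\varepsilon\sqrt{2\ell_0}/2$. Since $\|\Pi\mathbf y\|\ge\mathbf f^T\mathbf y/\|\mathbf f\|$, with probability $1-o(e^{-\ell_1})$ we have

$$\sqrt{S^{(3)}}\ge\frac{\|\mathbf f\|-x}{1+o(1)+\|\mathbf f\|/\sqrt N}.$$

The right side increases with $\|\mathbf f\|$ and exceeds $\sqrt\lambda$ at $\|\mathbf f\|=(1+2\varepsilon)\Delta$. If the variance is known, the denominator is 1 and $\ell_0=o(N)$ is not used. □

### Appendix E: Proof of Theorem 3

Centering each series removes its baseline. Let $P_{\mathbf f}$ be the normal law on the hyperplane $\mathbf 1^\perp$ with mean $\mathbf f$ and identity covariance, and let $P_\pi$ be its mixture under a prior $\pi$. Put $\mathcal C(\rho)=\{\mathbf f\in\mathcal C:\|\mathbf f\|^2\ge\rho\}$. Writing $P\phi$ for an expectation, we say that a test $\phi$ *has errors $(e_0,e_1)$ at $\rho$* if $P_0\phi\le e_0$ and $P_{\mathbf f}(1-\phi)\le e_1$ for all $\mathbf f\in\mathcal C(\rho)$.

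The tests, with or without a size constraint, form a convex and weak-* compact set. The minimax theorem (Sion 1958) therefore lets us interchange an infimum over tests with a supremum over finitely supported priors. We also use the elementary bound

$$Q\phi\le e^xP\phi+Q\{\log(dQ/dP)>x\}. \tag{A.7}$$

**Lemma 3** *If $\rho>\mathcal E^*(q)$, some test has errors $(Ce^{-\ell_0},\min\{Ce^{-\ell_1},1-c\})$ at $\rho$. Here $C,c>0$ depend only on $\alpha_0$.*

*Proof.* Fix a finitely supported prior $\pi$ on $\mathcal C(\rho)$. Form $q$ groups of $\lfloor d/q\rfloor$ components, and leave any remaining components unchanged. Independently, each group has no fault with probability $p_0=(1-\alpha_0)/2$. Otherwise it has one uniformly located fault with path drawn from $\pi$.

The Bayes rule for exact recovery acts separately on the groups. Its error $e$ in one group satisfies $(1-e)^q\ge1-\alpha$, so $e\le\min(\alpha,C\alpha/q)$.

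To test one series, insert it at a uniformly random position in a group and fill the other positions with noise. Reject if the Bayes rule returns exactly that position. The size is at most $e/(p_0\lfloor d/q\rfloor)\le Ce^{-\ell_0}$. The miss probability under $P_\pi$ is at most $e/(1-p_0)\le\min\{Ce^{-\ell_1},1-c\}$. These bounds do not depend on $\pi$, so the minimax theorem gives a single test for all of $\mathcal C(\rho)$. □

The next lemma embeds independent copies of a small experiment in the monotone model. It uses the standard comparison of Gaussian experiments by adding noise.

**Lemma 4** *Fix $0<\eta<1$ and $z_1<\cdots<z_R$. Let $\mathbf b_1,\ldots,\mathbf b_R\in\mathbb R^R$ satisfy $\mathbf b_i^T\mathbf b_{i'}=e^{-|z_i-z_{i'}|/2}$. Put*

$$g=2\log(1+5/\eta),\qquad J=\Big\lfloor\frac{2(1-\eta)\log N}{z_R-z_1+g}\Big\rfloor.$$

*For large $N$, a test with errors $(e_0,e_1)$ at $\rho$ yields a test with the same errors in the model $N(\boldsymbol\vartheta,\mathbf I_{RJ})$. The null hypothesis is $\boldsymbol\vartheta=\mathbf 0$. The alternatives are all $\boldsymbol\vartheta=(\boldsymbol\vartheta_1,\ldots,\boldsymbol\vartheta_J)$ whose blocks are non-negative combinations of the $\mathbf b_i$ and for which $(1-\eta)\|\boldsymbol\vartheta\|^2\ge\rho$.*

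*Proof.* Place $J$ translates of $\{z_1,\ldots,z_R\}$, separated by gaps of length $g$, in the interval $|x|\le(1-\eta)\log N$. Move each point to the nearest $x_k$. By (A.1), each point moves by $O(N^{-\eta})$. The $\mathbf b_i$ form a basis, so there is a linear map $\mathbf T_0$ that sends each $\mathbf b_i$ in each block to the corresponding $\mathbf a_k$.

Compute $\|\mathbf T_0\boldsymbol\vartheta\|^2$ from (A.1), first with the unmoved points. The terms within blocks sum to $\|\boldsymbol\vartheta\|^2$. The inner product between blocks $l<l'$ factors as

$$e^{-g_{ll'}/2}(\boldsymbol\vartheta_l^T\mathbf b_R)(\boldsymbol\vartheta_{l'}^T\mathbf b_1),$$

where $g_{ll'}\ge(l'-l)g$ is the distance between the blocks. All cross terms together are thus at most $2(e^{g/2}-1)^{-1}\|\boldsymbol\vartheta\|^2=(2\eta/5)\|\boldsymbol\vartheta\|^2$ in absolute value.

Moving the points multiplies each Gram entry by $1+o(1)$, uniformly. The row sums are bounded and the basis is fixed, so the quadratic form changes by $o(1)\|\boldsymbol\vartheta\|^2$. Hence $\|\mathbf T_0\boldsymbol\vartheta\|^2/\|\boldsymbol\vartheta\|^2$ lies between $1-\eta/2$ and $1+\eta/2$.

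It follows that $\mathbf T=\mathbf T_0/\sqrt{1+\eta/2}$ is a contraction that maps the stated alternatives into $\mathcal C(\rho)$. If $\mathbf X\sim N(\boldsymbol\vartheta,\mathbf I)$ and $\mathbf G$ is independent and standard normal on $\mathbf 1^\perp$, then $\mathbf T\mathbf X+(\mathbf I-\mathbf T\mathbf T^T)^{1/2}\mathbf G$ has law $P_{\mathbf T\boldsymbol\vartheta}$. Apply the given test to this vector. □

*Step 1: Part (iii).* Apply the Neyman–Pearson lemma to the test of Lemma 3 and a single alternative of energy $\rho$. This gives $\sqrt\rho\ge\Delta-O(1)$. Hence, in every regime,

$$\mathcal E^*(q)\ge(1-o(1))\Delta^2. \tag{A.8}$$

Only a point-mass prior is needed in Lemma 3 for this purpose, so (A.8) also holds for $\mathcal E^\circ(q)$. Theorem 2(ii) with known variances gives the matching upper bound.

*Step 2: Part (i).* Theorem 2(i) gives the upper bound. For the lower bound, suppose that $\mathcal E^*(q)<\rho=(1-\varepsilon)D\Delta$ along a subsequence. Apply Lemmas 3 and 4 with small $\eta$, $z_i=i\eta$ and $R=\lceil g/\eta^2\rceil$. Call the resulting test $\phi$.

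Put $p=(1+3\eta)\rho/(Jv)$, which tends to zero. For $0\le t\le1$, let $Q_t$ be the law of the data when the block means are drawn independently as follows. With probability $1-tp$ a block mean is zero, and otherwise it is $\sqrt v\,\mathbf b_i$ with $i$ uniform. Under $Q_1$, the binomial Chernoff bound shows that $(1-\eta)\|\boldsymbol\vartheta\|^2<\rho$ has probability at most $e^{-c\rho}=o(e^{-\ell_0})$. Therefore

$$Q_0\phi\le Ce^{-\ell_0},\qquad Q_1(1-\phi)\le\min\{Ce^{-\ell_1},1-c\}. \tag{A.9}$$

Under $Q_t$, one block has density $1+tpW$ relative to its law under $Q_0$, where

$$W(\mathbf z)=R^{-1}\sum_i\psi(\mathbf b_i^T\mathbf z)-1.$$

Under $Q_0$, the variable $W\ge-1$ has mean zero and all moments finite. Comparing a sum with an integral gives

$$EW^2\le\frac1R\sum_{i\in\mathbb Z}\{\exp(ve^{-|i|\eta/2})-1\}\le\frac{\kappa v^2+\eta e^v}{R\eta}.$$

Also $J\ge(1-3\eta)2\log N/(R\eta)$ for large $N$. Hence $\chi=(Jp^2EW^2)^{1/2}$ satisfies

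$$\chi\le\{1+O(\eta)\}\rho/D\le(1-\varepsilon/2)\Delta$$

when $\eta$ is small.

For $x\ge-1/2$ we have $\log(1+x)=x-x^2/2+O(|x|^3)$. Under $Q_t$, the log likelihood ratio $\log(dQ_t/dQ_{t'})$ therefore has mean $(t-t')^2\chi^2/2+O(Jp^3)$ and variance $O(Jp^2)$. Since $Jp^2\asymp\ell_0\to\infty$, it equals $(t-t')^2\chi^2/2+o_p(\ell_0)$, uniformly in $t,t'$.

Pass to a further subsequence on which one of two cases holds. If $\chi\le(1-\varepsilon/4)\sqrt{2\ell_0}$, then (A.7) gives $Q_1\phi\to0$, which contradicts (A.9). Otherwise choose $t$ with $t\chi=(1-\varepsilon/4)\sqrt{2\ell_0}$. Then $0\le(1-t)\chi\le\sqrt{2\ell_1}-\varepsilon\sqrt{2\ell_0}/4$, so

$$(1-t)^2\chi^2/2\le\ell_1-\varepsilon^2\ell_0/16.$$

Now (A.7) and (A.9) give both $Q_t\phi\to0$ and $Q_t(1-\phi)\to0$, again a contradiction.

*Step 3: Construction of $r(a,b)$.* For $a,b>0$, define

$$V_N(a,b)=\inf\Big\{\rho:\ N^aP_0\phi+N^b\sup_{\mathbf f\in\mathcal C(\rho)}P_{\mathbf f}(1-\phi)<1\text{ for some test }\phi\Big\},$$

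and put $r(a,b)=\limsup_NV_N(a,b)/\log N$. This quantity is non-decreasing in each argument. It is positive by the Neyman–Pearson lemma, and finite by (7) with $d=1$. We claim that

$$\liminf_N\frac{V_N(ta,tb)}{\log N}\ge t\,r(a,b)\qquad(0<t\le1). \tag{A.10}$$

Fix a small $\eta$, and choose a large $N_0$ with $V_{N_0}(a,b)>\rho_0=\{r(a,b)-\eta\}\log N_0$. By the minimax theorem, there is a prior $\pi$ on $\mathcal C(\rho_0)\subset\mathbb R^{N_0}$ with

$$\int\min(N_0^a\,dP_0,\ N_0^b\,dP_\pi)\ge\tfrac12.$$

A minimum of products is at least the product of the minima. Thus every test based on $J'$ independent copies satisfies

$$(2N_0^a)^{J'}P_0^{\otimes J'}\phi+(2N_0^b)^{J'}P_\pi^{\otimes J'}(1-\phi)\ge1.$$

Use Lemma 4 with the $z_i$ equal to the $N_0-1$ logit points for sample size $N_0$. Each block is then a copy of the experiment of size $N_0$. Put $J'=\lfloor t(1-2\eta)\log N/\log N_0\rfloor$. If $N_0$ is large enough, then for large $N$,

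$$J'\le J,\qquad(2N_0^a)^{J'}\le N^{ta},\qquad(2N_0^b)^{J'}\le N^{tb}.$$

Drawing $J'$ block means from $\pi$ and setting the others to zero shows that $V_N(ta,tb)\ge(1-\eta)J'\rho_0$. Letting $N\to\infty$ and then $\eta\to0$ proves (A.10).

With $t=1$, (A.10) shows that $r(a,b)$ is a limit. It also gives $r(ta,tb)\ge t\,r(a,b)$. Together with monotonicity, this makes $r$ continuous on $(0,\infty)^2$. Define $r(a,0)=\lim_{b\downarrow0}r(a,b)$.

*Step 4: Convergence in part (ii).* Let $a'>a$, $b'>b$ and $\rho>V_N(a',b')$. Apply the corresponding test to both signs of every centered series, and report a component if either test rejects. The error probability is at most $2dN^{-a'}+qN^{-b'}=o(\alpha)$. Letting $a'\downarrow a$ and then $b'\downarrow b$ gives $\limsup\mathcal E^*(q)/\log N\le r(a,b)$.

If $b>0$, Lemma 3 gives $\mathcal E^*(q)\ge V_N(a',b')$ for large $N$, whenever $0<a'<a$ and $0<b'<b$. The lower bound follows by continuity.

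If $b=0$, take the test $\phi$ of Lemma 3 at $\rho=\mathcal E^*(q)+1$, and fix $0<t<1$. The smoothed test

$$\bar\phi(\mathbf y)=E\phi(t\mathbf y+\sqrt{1-t^2}\,\mathbf G)$$

has the same errors at $\rho/t^2$. By the Neyman–Pearson lemma, $U=\Phi^{-1}(\bar\phi)$ is Lipschitz with constant $t/\sqrt{1-t^2}$, a known property of Gaussian smoothing (Bakry and Ledoux 1996). Under each alternative, $P_{\mathbf f}(\bar\phi\ge c/2)\ge c/2$, so concentration gives $P_{\mathbf f}U\ge-C$.

Consider the test that rejects when $U>-\sqrt{2\eta\log N}$. Its size is at most $N^{-a+\eta+o(1)}$ by Markov's inequality for $\bar\phi$. Its miss probability is at most $N^{-2b'}$ for some $b'=b'(t,\eta)>0$, by concentration. Thus $\rho/t^2\ge V_N(a-2\eta,b')$ for large $N$. By (A.10) and monotonicity, $r(a-2\eta,b')\ge(1-2\eta/a)r(a,0)$. Letting $\eta\to0$ and $t\to1$ gives the lower bound.

*Step 5: The strict inequality.* Use Lemma 4 with $R=1$, and put $\nu=(1-\eta)/g$. As $\eta\to0$, we have $\nu\to0$ and $\nu/\eta\to\infty$. Arrange the blocks in $\lfloor J/2\rfloor\sim\nu\log N$ pairs. Let $Q_\zeta$ now denote the law under which one uniformly chosen member of each pair has mean $\zeta/\sqrt\nu$, independently over pairs, and all other means are zero.

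For one pair, the Kullback–Leibler divergence of $Q_\zeta$ from $Q_0$ equals $\zeta^2/(2\nu)$ minus the mutual information between the choice and the data. This information is at least an absolute constant $c_1>0$ when $\zeta^2\ge\nu$. By convexity, the divergence of $Q_\zeta$ from $Q_{\zeta'}$ for one pair is at most $(\zeta-\zeta')^2/(2\nu)$.

Take $\eta$ small, $\zeta^2=2a+c_1\nu$ and $\zeta'=\zeta+(1-\eta)\sqrt{2b}$. Under $Q_\zeta$, the law of large numbers gives

$$\log\frac{dQ_\zeta}{dQ_0}\le\{a-c_1\nu/2+o_p(1)\}\log N,\qquad\log\frac{dQ_\zeta}{dQ_{\zeta'}}\le\{(1-\eta)^2b+o_p(1)\}\log N.$$

Suppose that $r(a,b)<(1-2\eta)\zeta'^2$. Lemmas 3 and 4 then give a test with $Q_0\phi\le N^{-a+o(1)}$ and $Q_{\zeta'}(1-\phi)\le\min\{N^{-b+o(1)},1-c\}$. By (A.7), $Q_\zeta\phi\to0$. If $b=0$, this is impossible because $\zeta'=\zeta$. If $b>0$, it is impossible because (A.7) also gives $Q_\zeta(1-\phi)\to0$. Hence

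$$r(a,b)\ge(1-2\eta)\zeta'^2\ge2(\sqrt a+\sqrt b)^2+c_1\nu-O(\eta),$$

which exceeds $2(\sqrt a+\sqrt b)^2$ for small $\eta$.

The last assertion of the theorem follows by passing to subsequences on which one of (i)–(iii) applies. □

### Appendix F: Proof of Theorem 4

A single fault always has a common path, so $\mathcal E^\circ(q)\ge\mathcal E^*(1)$. With the remark after (A.8), this proves the lower bound.

For the upper bound, pass to a subsequence in one of the three regimes of Theorem 3. Regime (iii) follows from $\mathcal E^\circ(q)\le\mathcal E^*(q)$. In the other two, put $\rho=(1+\varepsilon)^2\max\{\mathcal E^*(1),\Delta^2\}$, so that $\rho^2/L\to\infty$. Assume $\mathcal E_{\min}\ge\rho$, and center all series.

*Step 1: Finding a few faults.* The upper bounds of Theorem 3 for $q=1$ were obtained from componentwise tests. Such a test flags an unchanged component with probability $o(1/d)$, and misses a component of energy at least $\rho$ with probability $o(1)$. Apply it to every component, and fix a large integer $k_0$. If at most $k_0$ components are flagged, report them.

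With probability tending to one, no unchanged component is flagged and the first $\min(k_0+1,|s_T|)$ faulty components are all flagged. On this event the answer is correct if $|s_T|\le k_0$. If $|s_T|>k_0$, the rule proceeds to Step 2.

*Step 2: Pooling.* For each $j$, let $I_j$ consist of the first $k_0$ flagged indices other than $j$, and let $i_0=\min I_j$. Put

$$\mathbf u_j=k_0^{-1/2}\sum_{i\in I_j}\mathrm{sign}(\mathbf y_i^T\mathbf M\mathbf y_{i_0})\,\mathbf y_i.$$

For distinct faulty $i,i'$, the variable $\mathbf y_i^T\mathbf M\mathbf y_{i'}$ has mean $\mu_i\mu_{i'}\mathbf h^T\mathbf M\mathbf h$ and variance at most $C(\mu_i^2+\mu_{i'}^2+L)$. Since $\mathbf h^T\mathbf M\mathbf h\ge2$, its sign is that of $\mu_i\mu_{i'}$ with probability tending to one.

Thus, with probability tending to one, all the $\mathbf u_j$ equal their ideal versions, formed from the first $k_0$ faulty indices other than $j$ and the true signs. We may analyze these versions. There are at most $k_0+1$ distinct ones. Each has the form $\mathbf u=\mu\mathbf h+\mathbf G$ with $|\mu|\ge\sqrt{k_0\rho}$, and the one used for component $j$ is independent of $\mathbf y_j$.

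We construct from $\mathbf u$ a unit vector $\hat{\mathbf h}$ such that, with probability tending to one,

$$\sqrt\rho\,|\hat{\mathbf h}^T\mathbf h|\ge(1+\varepsilon/2)\Delta. \tag{A.11}$$

In regime (i), take $\hat{\mathbf h}=\mathbf M\mathbf u/\|\mathbf M\mathbf u\|$. With probability tending to one, $|\mathbf h^T\mathbf M\mathbf u|\ge|\mu|$ and $\|\mathbf M\mathbf u\|\le C(|\mu|+\sqrt L)$. The left side of (A.11) is then at least $c\min(\sqrt\rho,\sqrt{k_0}\,\rho/\sqrt L)$, with $c$ absolute. Since $\rho\ge D\Delta/3$ and $\sqrt\rho/\Delta\to\infty$, (A.11) holds for large $k_0$.

In regime (ii), let $\hat{\mathbf h}$ maximize $|\mathbf f^T\mathbf u|$ over unit vectors $\mathbf f\in\mathcal C$. By (A.6), $|\mathbf f^T\mathbf G|\le2\sqrt{\log N}$ for all such $\mathbf f$, with probability tending to one. Comparison with $\mathbf f=\mathbf h$ gives

$$|\hat{\mathbf h}^T\mathbf h|\ge1-4\sqrt{\log N/(k_0\rho)}.$$

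Since $\rho\ge a\log N$ and $\sqrt\rho\ge(1+\varepsilon)\Delta$, (A.11) again holds for large $k_0$.

*Step 3: The final decision.* Let $\hat{\mathbf h}_j$ be the vector constructed from $\mathbf u_j$, and report $j$ if $|\hat{\mathbf h}_j^T\mathbf y_j|>\sqrt{2\ell_0}$. Conditionally on $\hat{\mathbf h}_j$, the variable $\hat{\mathbf h}_j^T\mathbf y_j$ is $N(\mu_j\hat{\mathbf h}_j^T\mathbf h,1)$. The total error probability is therefore at most

$$o(1)+2d\,\Phi(-\sqrt{2\ell_0})+q\,\Phi(-\sqrt{2\ell_1}-\varepsilon\Delta/2)=o(1).$$

As $\varepsilon>0$ is arbitrary, the theorem follows. □
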